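# Multiscale Gibbs Posteriors and the Minimax Risk of Teacher–Student Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Asadi and Abbe bounded the excess risk of the multiscale Gibbs posterior of a depth-$d$ residual network by a multiple of $\frac{1}{d\sqrt n}\sum_i\sqrt{b_i}$, where $b_i$ is the code length of the first $i$ layers of the target under the prior. They used a teacher–student scenario to compare this with the bound for the single-scale Gibbs posterior. We determine how far the bound and the comparison can be improved in that scenario. With noiseless labels the minimax risk has order $\frac{1}{nd^2}\sum_{i,j}\min\{b_i,b_j,n\}$, which is at most the square of their bound, and one fixed temperature vector attains it. We also find the worst-case risk of every temperature vector up to a universal constant. For a teacher $M$ times shallower than the student, the gain over the best single temperature has order $M^2$ for arbitrary priors, and order $M$, up to logarithms, for i.i.d. priors.

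## 1 Introduction

The layers of a residual network describe its output at successively finer scales: once the first $i$ of $d$ layers are known, the output is determined to within $O(1-i/d)$. Asadi and Abbe [1] exploit this by drawing the weights $W=(W_1,\dots,W_d)$ from the distribution $P$ that minimizes

$$\mathbb E_P[L_S(W)]+\sum_{i=1}^d\sigma_i D\big(P_{W_1\dots W_{d-i+1}}\,\|\,Q_{W_1\dots W_{d-i+1}}\big).\tag{1}$$

Here $L_S$ is the empirical risk on $n$ examples and $Q$ is a prior. The minimizer is the *multiscale Gibbs posterior*. It is the ordinary Gibbs posterior when $\sigma_2=\dots=\sigma_d=0$.

Suppose that the first $i$ layers of the best network have prior mass at least $2^{-b_i}$. The excess risk bounds of [1] for the multiscale and single-scale posteriors are, up to a constant,

$$\frac{1}{d\sqrt n}\sum_{i=1}^d\sqrt{b_i}\qquad\text{and}\qquad\sqrt{\frac{b_d}{n}}.\tag{2}$$

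Their difference is evaluated in [1, Section 5.1] for data generated by a shallow teacher network. Since both expressions are upper bounds, the difference does not say how the actual risks compare, or whether another algorithm does better. We answer both questions for data generated by a teacher, keeping the architecture, loss and complexity measure of [1].

### 1.1 Contributions of this paper

(I) We find the minimax risk for every sequence $b$ and every level of Gaussian label noise (Theorem 2). Without noise, it is attained by (1) with $\sigma_i=(2i-1)/(nd^2)$.

(II) We find the noiseless worst-case risk of every temperature vector (Theorem 3). It follows that the choice in (I) is essentially the only one that is optimal for all $b$ (Corollary 1).

(III) We find the worst-case risk of the best single temperature (Theorem 4). Without noise, a single temperature already achieves the *multiscale* bound in (2). Its risk is at most of the order of the square root of the minimax risk, and this quadratic gap occurs.

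(IV) For product priors, we show that the code lengths of prefixes can be replaced by those of single layers, at a logarithmic cost (Theorem 5). We then work out the shallow-teacher example (Theorem 6). For arbitrary priors, the geometric temperature vectors used in the experiment of [1] gain only a polylogarithmic factor.

The upper bounds hold for all priors on the weight space, including truncated Gaussians. The lower bounds use finitely supported priors and networks whose width grows with $n$ or $b_d$. They do not determine the risk under a particular Gaussian prior.

### 1.2 Further relations with prior work

**Multiscale entropic learning.** The regularizer in (1) originates in [2] and is developed in [1, 3, 4]. Asadi [5] points out that the supervised results of [2, 3] compare only upper bounds, and compares actual risks for a generative Ising model with a fixed local learner. Other multiscale PAC-Bayes bounds appear in [6, 7].

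**Fast rates.** Bounds of order $1/n$ for a single temperature are classical [8, 9]. The upper bound in Theorem 4 is a resolvability bound of that type, and the noise term in Theorem 2 is the usual entropy balance of [10].

The closest result to the noiseless upper bound in Theorem 2 is due to Srebro, Sridharan and Tewari [11]. For realizable problems with a smooth loss, they bound the risk of empirical risk minimization by the squared Rademacher complexity times $\log^3 n$. Squaring a slow rate is thus a known phenomenon. Here there are no logarithms, the algorithm needs no knowledge of $b$, and the lower bounds match for each $b$ and each temperature vector.

**Techniques.** The minimax lower bound uses Assouad's method [12]. Priors containing many poor hypotheses, some of which fit the sample by chance, were used against Bayesian classifiers in [13]. For product priors we adapt the Maurey-type sampling argument behind the margin bounds of [14], dropping random layers as in stochastic depth [15].

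## 2 Multiscale posteriors and teacher–student instances

Logarithms are natural unless marked, and $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants. Let $d\ge2$. As in [1], a network of width $m$ has layers $w_i\in\mathbb R^{m\times m}$ with $\|w_i\|_2\le1/d$, and computes

$$h_0=x,\qquad h_i=h_{i-1}+\tanh(w_ih_{i-1}),\qquad h_w(x)=h_d .$$

We take $|x|\le1$. Then $|h_i|\le(1+1/d)^i\le e$, so $|h_i-h_{i-1}|\le e/d$. Put

$$r_i\triangleq\frac{d-i+1}{d}\quad(1\le i\le d+1),\qquad\text{so that}\qquad|h_d-h_j|\le e\,r_{j+1}.\tag{3}$$

**Definition 1 (Instance and profile).** An *instance* consists of a width, an input distribution, a prior $Q$ on networks, and a teacher network $\widehat w$. A *profile* is a sequence of integers $0=b_0\le b_1\le\dots\le b_d$, with increments $k_i\triangleq b_i-b_{i-1}$. An instance *has profile* $b$ if $Q(W_{\le i}=\widehat w_{\le i})\ge2^{-b_i}$ for all $i$.

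The sample $S$ consists of $n$ independent pairs $(X_t,Y_t)$ with $Y_t=h_{\widehat w}(X_t)+\eta\xi_t$, where $\xi_t\sim N(0,I_m)$ is independent of $X_t$. The scenario of [1] is $\eta=0$. With $g_w\triangleq h_w-h_{\widehat w}$, let

$$L_S(w)=\frac1n\sum_t|h_w(X_t)-Y_t|^2,\qquad\mathcal E(w)=\mathbb E|g_w(X)|^2,\qquad\mathcal E_S(w)=\frac1n\sum_t|g_w(X_t)|^2 .$$

Thus $\mathcal E$ is the excess risk.

**Definition 2 (Multiscale Gibbs posterior).** A *temperature vector* is a sequence $\tau_1\ge\dots\ge\tau_d>0$, with $\tau_{d+1}\triangleq0$. Let $\Delta_i(P)\triangleq D(P_{W_i|W_{<i}}\|Q_{W_i|W_{<i}}|P_{W_{<i}})$ and

$$D_\tau(P\|Q)\triangleq\sum_i(\tau_i-\tau_{i+1})D(P_{W_{\le i}}\|Q_{W_{\le i}})=\sum_i\tau_i\Delta_i(P).$$

The posterior $P_S^\tau$ minimizes $\mathbb E_PL_S+D_\tau(P\|Q)$. We write $\mathcal R_b(\tau)$ for the supremum of its expected excess risk over instances with profile $b$.

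This is (1) with $\tau_i=\sigma_1+\dots+\sigma_{d-i+1}$. The Marginalize-Tilt algorithm of [1, 2] can be written as the recursion $F_d=L_S$,

$$F_{i-1}=-\tau_i\log\mathbb E_Q\big[e^{-F_i/\tau_i}\mid w_{<i}\big],\qquad P_S^\tau(\mathrm dw_i|w_{<i})=e^{(F_{i-1}-F_i)/\tau_i}Q(\mathrm dw_i|w_{<i}).\tag{4}$$

Telescoping shows that the objective equals $F_0+D_\tau(P\|P_S^\tau)$, so its minimum is $F_0$.

Our rates are expressed through three quantities:

$$\mathcal A(b)\triangleq\frac1{nd^2}\sum_{i,j=1}^d\min\{b_i,b_j,n\},\qquad\mathcal B_v(b)\triangleq\min_{0\le j\le d}\Big\{r_{j+1}^2+\frac{vb_j}{n}\Big\},$$

$$\Phi_b(\tau)\triangleq\min_{0\le j\le d}\Big\{r_{j+1}^2+\sum_{i\le j}\tau_ik_i\Big\}.$$

We use the same definitions for nondecreasing sequences of nonnegative reals.

## 3 The minimax risk

Define the *quadratic* temperature vector and the population free energy by

$$\tau_i^\star\triangleq\frac{r_i^2+4\eta^2}{n},\qquad\mathcal F(\tau)\triangleq\inf_{\widehat Q}\big\{\mathbb E_{\widehat Q}\,\mathcal E+D_\tau(\widehat Q\|Q)\big\}.$$

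**Theorem 1 (Oracle inequality).** *On every instance, if $\tau_i\ge\tau_i^\star$ for all $i$ and $W\sim P_S^\tau$, then $\mathbb E\,\mathcal E(W)\le36e^2\mathcal F(\tau)$.*

To compare with [1], let $\eta=0$ and $D_i=D(\widehat Q_{W_{\le i}}\|Q_{W_{\le i}})$. Then

$$D_{\tau^\star}(\widehat Q\|Q)=\frac1{nd^2}\sum_{i,j}\min\{D_i,D_j\}\le\Big(\frac1{d\sqrt n}\sum_i\sqrt{D_i}\Big)^2 .$$

The right side is the square of the complexity term of [1]. No further improvement is possible for any profile.

**Theorem 2 (Minimax risk).** *For all $n$, $d$, $\eta\ge0$ and every profile $b$,*

$$\inf_{\text{algorithms}}\ \sup_{\text{instances with profile }b}\mathbb E\,\mathcal E\ \asymp\ \mathcal R_b(\tau^\star)\ \asymp\ \mathcal A(b)+\mathcal B_{\eta^2}(b).$$

*The lower bound holds for algorithms that know everything about the instance except the teacher and may output any function.*

Since $\mathcal B_0=0$, the noiseless rate is $\mathcal A(b)$. Both proofs are in Appendix A.

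## 4 The risk of every temperature vector

**Theorem 3.** *Let $\eta=0$ and $b_1\ge1$. For every temperature vector $\tau$,*

$$\mathcal R_b(\tau)\asymp\Phi_b(\tau)+\max_{1\le a\le d}r_a^2\min\Big\{1,\frac{\Phi_b(\tau)}{n\tau_a}\Big\}.$$

The first term is the free energy needed to approach the teacher. The second is the damage done if that budget is spent at layer $a$ instead. It buys about $\Phi_b(\tau)/\tau_a$ nats, enough to hide errors of size $r_a$ on that many unseen inputs. The condition $b_1\ge1$ allows the prior to be uncertain about the first layer.

The lower bound comes from the following examples, which do not depend on $\tau$. Let $\kappa\triangleq d\tanh(1/d)\in[\frac34,1]$.

**Proposition 1 (Decoy instances).** *Let $\eta\ge0$ and $b_1\ge1$. Fix integers $1\le a\le d$ and $1\le s\le n$, and $\gamma\in(0,1]$. Put $\epsilon=\kappa^2\gamma^2r_a^2s/(2n)$. There is an instance with profile $b$, width $4n+2$ and $\widehat w=0$ on which the following holds with probability at least $\frac12$ over $S$. Simultaneously for all $\tau$ such that*

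$$\min\{\epsilon,\,2s\tau_a\}\le\tfrac18\Phi_b(\tau)+2\tau_1,\tag{5}$$

*we have $\mathbb E_{P_S^\tau}\mathcal E\ge\epsilon/16$.*

The proofs for this section are in Appendix B.

### 4.1 The single-scale Gibbs posterior

**Theorem 4.** *Let $b_1\ge1$ and $\eta\ge0$. Then*

$$\inf_{t>0}\mathcal R_b(t,\dots,t)\asymp\mathcal B_{1+\eta^2}(b).$$

*For $\eta\le1$ the lower bound holds on one instance, even if $t$ is chosen with knowledge of the instance and the sample.*

For $\eta\ge1$, a single temperature is therefore minimax optimal for every such profile. For $\eta=0$, the inequalities (8) of Appendix A give

$$\mathcal B_1(b)\le2\sqrt{\mathcal A(b)}\le\frac2{d\sqrt n}\sum_i\sqrt{b_i}.\tag{6}$$

So the difference between the two bounds in (2) is not itself a gain over the single-scale posterior. The worst-case gain is the ratio $\mathcal B_1/\mathcal A$.

### 4.2 Necessity of quadratic temperatures

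**Corollary 1.** *There is a universal $C$ with the following property. Let $\eta=0$, $L\ge1$ and $n>CLd^2$. Suppose that $\mathcal R_b(\tau)\le L\mathcal A(b)$ for every profile with $b_1\ge1$. Then $\tau_i\le CL\tau_i^\star$ for all $i$, and $\tau_i\ge\tau_i^\star/(CL)$ whenever $(d-i+1)^2>CL$.*

## 5 Product priors and shallow teachers

In this section $\eta=0$ unless stated otherwise, and $\ell\triangleq\log(2nd)$. The extremal priors above correlate the layers. Under a product prior, the information in different layers does not accumulate.

**Theorem 5.** *Let $Q=Q_1\otimes\dots\otimes Q_d$.*

*(a) If $\sum_i1/\tau_i\le nd^2$ and $W\sim P_S^\tau$, then $\mathbb E\,\mathcal E(W)\lesssim\ell^2\mathcal F(\tau)+1/(nd^2)$.*

*(b) Suppose that $Q_i(\widehat w_i)\ge2^{-k_i}$, where $\mathbf k=(k_1,\dots,k_d)$ is nonnegative and nondecreasing and $k_d\ge1$. Let $H_d=\sum_{l\le d}1/l$. The linear temperature vector $\tau_i=H_dr_i/(nd)$ gives $\mathbb E\,\mathcal E(W)\lesssim\ell^3\mathcal A(\mathbf k)$.*

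*(c) If the $k_i$ are integers, every algorithm has risk $\gtrsim\mathcal A(\mathbf k)$ on some instance as in (b).*

### 5.1 Teacher–student example

Following [1, Section 5.1], let the first $d-d'$ layers of the teacher vanish, where $d'=d/M$ is an integer and $M\ge2$. Each remaining layer costs an integer number $k$ of bits. Put $K=kd'$. We consider two classes of instances with such teachers.

- *Arbitrary priors:* the instance has profile $b_i=1+k(i-d+d')_+$ for $i\geq1$.
- *I.i.d. priors:* $Q=Q_1^{\otimes d}$, with $Q_1(0)\ge1-\frac1{2d}$ and $Q_1(\widehat w_i)\ge2^{-k}$ for all $i$.

The second class is contained in the first, since $1-\frac1{2d}\ge2^{-1/d}$. It is a discrete version of the regime $q_1\gg q_2$ in [1]. The bounds (2) have orders $\frac1M\sqrt{K/n}$ and $\sqrt{K/n}$.

The experiment in [1, Section 5.2] uses the *geometric* vectors $\tau_{i+1}=(1-\alpha)\tau_i$, with $\alpha\in[0,1)$ and the overall temperature tuned.

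**Theorem 6.** *Assume $k\ge4M\log_2(16d)$, $K\ge M^2$ and $n\ge M^2K$. Put $\Lambda=\min\{M,\log K\}$. The worst-case risks have the following orders.*

| | Arbitrary priors, up to constants | I.i.d. priors, up to $O(\ell^3)$ |
|---|---|---|
| Best algorithm | $K/(M^2n)$ | $k/(M^2n)$ |
| Best temperature vector | $K/(M^2n)$ | $k/(M^2n)$ |
| Best geometric vector | $K/(\Lambda^2n)$ | not determined here |
| Best single temperature | $K/n$ | $k/(Mn)$ |

*The upper bounds use temperatures fixed in advance. Each lower bound in the last two rows holds on one instance, even if the temperatures are chosen with knowledge of the instance and the sample.*

The proofs are in Appendix C. We note three consequences for arbitrary priors.

First, at $n=M^2K$ the single-scale risk has order $M^{-2}$ and the multiscale risk has order $M^{-4}$. The quadratic gap allowed by (6) is attained.

Second, the risk of the geometric family is not monotone in $\alpha$ when $\Lambda$ is large, in qualitative agreement with Figure 1 of [1]. It has order $K/n$ at $\alpha=0$ and order $K/(\Lambda^2n)$ at $\alpha=1-e^{-\Lambda/d}$. For $\alpha\ge1-1/n$ it has order $1$, by Theorem 3 with $a=2$ and the bound $\Phi_b(\tau)\ge\min\{1,\tau_1\}$.

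Third, label noise removes the gain. For $n\ge(1+\eta^2)M^2K$, Theorems 2 and 4 show that the ratio of the single-scale risk to the minimax risk for this profile has order $(1+\eta^2)/(M^{-2}+\eta^2)$.

## Appendix A. Proofs for Section 3

### A.1 Preliminaries

Let $b$ be a nondecreasing nonnegative real sequence, and put $u_j=\min\{1,b_j/n\}-\min\{1,b_{j-1}/n\}$. Grouping pairs by their smaller index and summing by parts gives

$$\mathcal A(b)=\sum_j(r_j^2-r_{j+1}^2)\min\{1,b_j/n\}=\sum_jr_j^2u_j .\tag{7}$$

Here $0\le u_j\le k_j/n$, $\sum_ju_j\le1$, and $r_j^2-r_{j+1}^2\ge r_j/d$. We also have

$$\mathcal A(b)\ge\max_jr_j^2\min\{1,b_j/n\},\qquad\mathcal B_v(b)\le2\max_j\min\{r_j^2,vb_j/n\}.\tag{8}$$

For the first inequality, keep the pairs with both indices at least $j$. For the second, evaluate $\mathcal B_v$ at the largest $j$ with $vb_j/n\le r_j^2$, or at $j=0$ if there is none.

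**Lemma 1.** *If $Q(W_{\le i}=\widehat w_{\le i})\ge2^{-b_i}$ for all $i$, then $\mathcal F(\tau)\le4e^2\Phi_b(\tau)$.*

*Proof.* Take $\widehat Q=Q(\cdot\mid W_{\le j}=\widehat w_{\le j})$. By (3), $|g_W|\le2er_{j+1}$ under $\widehat Q$. Moreover,

$$D_\tau(\widehat Q\|Q)\le\sum_i(\tau_i-\tau_{i+1})b_{\min\{i,j\}}=\sum_{i\le j}\tau_ik_i .\qquad\square$$

The next lemma is a standard PAC-Bayes inequality; see [9].

**Lemma 2.** *Let $\psi(v,x)\in[0,1]$, with population mean $\psi_\mu(v)$ and sample mean $\psi_S(v)$. For any prior $\Pi$ and any sample-dependent law $P_S$ of $V$,*

$$\mathbb E\,\psi_\mu(V)\le2\,\mathbb E\,\psi_S(V)+2\min\{1,\ \mathbb E D(P_S\|\Pi)/n\}.$$

*Proof.* Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb E_S\exp(n(\psi_\mu(v)/2-\psi_S(v)))\le1$ for each $v$. The Donsker–Varadhan inequality and Jensen's inequality give $n\,\mathbb E[\psi_\mu(V)/2-\psi_S(V)]\le\mathbb ED(P_S\|\Pi)$. The bound with $1$ in the minimum is trivial. $\square$

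**Lemma 3.** *Let $W\sim P_S$ be the output of any algorithm. Put $\delta_i=\mathbb E\Delta_i(P_S)$ and $I_j=\delta_1+\dots+\delta_j$. Then*

$$\mathbb E\,\mathcal E(W)\le108\,\mathbb E\,\mathcal E_S(W)+36e^2\mathcal A(I).$$

*Proof.* Let $G=\frac de|g_w(x)|\le2d$ and $G_j=\frac de|h_j-h_{\widehat w}(x)|$, where $h_j$ is the $j$th hidden layer of $w$. Then $G_j$ depends on $w$ only through $w_{\le j}$, and $|G-G_j|\le d-j$ by (3). Define

$$\psi_d=\min\{G^2,1\},\qquad\psi_{d-l}=\mathbf 1\{G_{d-l}>2l\}\quad(1\le l<d),\qquad\Psi=\sum_{l=0}^{d-1}(l+1)\psi_{d-l}.$$

For $l\ge1$ we have $\mathbf 1\{G>3l\}\le\psi_{d-l}\le\mathbf 1\{G>l\}$.

If $G\le1$, then $\Psi=G^2$. If $G>1$, then $\Psi\le(G+1)(G+2)/2\le3G^2$. In that case, let $l$ be the largest integer with $3l<G$. Then $l<d$ and $\Psi\ge(l+1)^2/2\ge G^2/18$. So in all cases

$$G^2/18\le\Psi\le3G^2 .$$

Apply Lemma 2 to each $\psi_j$ with $V=W_{\le j}$ and $\Pi=Q_{W_{\le j}}$. Since $\Psi=d\sum_jr_j\psi_j$, we obtain

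$$\mathbb E\,\mathcal E(W)\le108\,\mathbb E\,\mathcal E_S(W)+36e^2\sum_j\frac{r_j}d\min\{1,I_j/n\}.$$

The last sum is at most $\mathcal A(I)$ by (7). $\square$

### A.2 The upper bound

**Proof of Theorem 1.** Write $L_S(w)-L_S(\widehat w)=\mathcal E_S(w)-N(w)$, where $N(w)=\frac{2\eta}n\sum_t\langle\xi_t,g_w(X_t)\rangle$. Compare $P_S^\tau$ with a fixed $\widehat Q$ in its defining minimization and take expectations. For every $\tau$ this gives

$$\mathbb E[\mathcal E_S(W)-N(W)]+\sum_i\tau_i\delta_i\le\mathcal F(\tau).\tag{9}$$

Suppose $\eta>0$. Given the inputs, $N(w)$ is a centered Gaussian with variance $4\eta^2\mathcal E_S(w)/n$. Hence $\mathbb E\exp\big(\frac n{4\eta^2}(N(w)-\frac12\mathcal E_S(w))\big)=1$. As in Lemma 2,

$$\mathbb EN(W)\le\tfrac12\mathbb E\,\mathcal E_S(W)+\frac{4\eta^2}n\sum_i\delta_i .$$

This also holds for $\eta=0$. Substituting it into (9) and using $\tau_i\ge\tau_i^\star$ yields

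$$\tfrac12\mathbb E\,\mathcal E_S(W)+\frac1n\sum_ir_i^2\delta_i\le\mathcal F(\tau).$$

The second term is at least $\mathcal A(I)$ by (7). Lemma 3 completes the proof, because $216\le36e^2$. $\square$

### A.3 The lower bound

All our examples use the following layers. Let $e_0,\dots,e_T,e'_0,\dots,e'_T$ be the standard basis of $\mathbb R^{2T+2}$. For $z\in[-1,1]^{\{0,\dots,T\}}$ put

$$\mathsf W(z)=\sum_t\operatorname{artanh}\big(z_t\tanh(1/d)\big)\,e'_te_t^{\top}.$$

This matrix has norm at most $1/d$ and annihilates every $e'_t$. The network with layers $\mathsf W(z^1),\dots,\mathsf W(z^d)$ therefore satisfies $h_w(0)=0$ and

$$h_w(e_t)=e_t+\frac\kappa d\sum_{i=1}^dz^i_t\,e'_t .\tag{10}$$

**Proof of Theorem 2.** *Upper bound.* Let $j_1$ attain $\mathcal B_{\eta^2}(b)$, and let $j_2$ be the largest index with $b_{j_2}\le n$. By (7) and (8), both $\frac1n\sum_{i\le j_2}r_i^2k_i$ and $r_{j_2+1}^2$ are at most $\mathcal A(b)$. Taking $j=\min\{j_1,j_2\}$ gives $\Phi_b(\tau^\star)\le2\mathcal A(b)+4\mathcal B_{\eta^2}(b)$. Now apply Theorem 1 and Lemma 1.

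*Lower bound.* For $\omega\in\{0,1\}^{b_d}$, take the network with $z^i_t=\omega_t$ for $1\le t\le b_i$ and $z^i_t=0$ otherwise. Let $Q$ be its law under uniform $\omega$. Each of these networks, taken as the teacher, gives profile $b$. By (10), its output at $e_t$ is $e_t+\kappa\rho_t\omega_te'_t$, where $\rho_t=\frac1d\#\{i:b_i\ge t\}$.

Give $e_t$ probability $p_t$ and put the remaining mass at the input $0$. Suppose that flipping any one bit of $\omega$ changes the law of $S$ by at most $\frac12$ in total variation. Pair the teachers that differ in bit $t$, and use $|y|^2+|y-v|^2\ge|v|^2/2$ on the overlap of their sample laws. This shows that the risk of any algorithm, averaged over $\omega$, is at least

$$\frac{\kappa^2}8\sum_tp_t\rho_t^2 .\tag{11}$$

First take $p_t=1/(2n)$ for $1\le t\le\min\{n,b_d\}$, and $p_t=0$ otherwise. Each $e_t$ appears in $S$ with probability at most $\frac12$, so (11) applies. Since $\sum_{t\le n}\rho_t^2=n\mathcal A(b)$, the risk is at least $\kappa^2\mathcal A(b)/16$.

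Next let $\eta>0$, fix $j$ with $b_j\ge1$, and take $p_t=\min\{1/b_j,\ \eta^2/(n\rho_t^2)\}$ for $1\le t\le b_j$, and $p_t=0$ otherwise. Flipping bit $t$ gives relative entropy $np_t\kappa^2\rho_t^2/(2\eta^2)\le\frac12$, so (11) applies by Pinsker's inequality. Since $\rho_t\ge r_j$ for $t\le b_j$, the risk is at least $\frac{\kappa^2}8\min\{r_j^2,\eta^2b_j/n\}$. Maximize over $j$ and use (8). $\square$

## Appendix B. Proofs for Section 4

**Proof of Proposition 1.** Let the input be uniform on $e_1,\dots,e_{2n}$. The prior charges three kinds of networks.

- The teacher $\widehat w=0$ has mass $2^{-b_d}$.
- For $2\le i\le d$, the network $v^i$ has zero layers before position $i$ and layers $\mathsf W(\mathbf 1)$ from position $i$ on. Its mass is $2^{-b_{i-1}}-2^{-b_i}$.
- Each $s$-element set $J\subset\{1,\dots,2n\}$ defines a *decoy*. Its layers are $\mathsf W(\mathbf 1_{\{0\}})$ before position $a$ and $\mathsf W(\mathbf 1_{\{0\}}-\gamma\mathbf 1_J)$ from position $a$ on. The decoys share the remaining mass $1-2^{-b_1}\ge\frac12$ equally.

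Then $Q(W_{\le i}=0)=2^{-b_i}$. The decoys are exactly the charged networks with $W_1\ne0$, and each has excess risk $\epsilon$ by (10).

Subtract $L_S(0)$ from $L_S$; this does not change the posterior. Let $\bar\xi$ be the sample average of the noise component along $e'_t$, where $e_t$ is the input of the example. We work on the event $\bar\xi\le0$, which has probability $\frac12$.

Let $Q'$ and $Q''$ be $Q$ conditioned on $W_1\ne0$ and on $W_1=0$. Let $F'$ and $F''$ be the minima of the objective in Definition 2 with these priors. Since the conditioning involves only $W_1$, (4) gives

$$\frac{P_S^\tau(W_1\ne0)}{P_S^\tau(W_1=0)}=\frac{(1-2^{-b_1})\,e^{-F'/\tau_1}}{2^{-b_1}\,e^{-F''/\tau_1}}.\tag{12}$$

*Upper bound on $F'$.* Each input lies in a uniform $J$ with probability $s/(2n)$. The choice $P=Q'$ therefore gives

$$F'\le\epsilon+2\eta\kappa\gamma r_a\frac s{2n}\bar\xi\le\epsilon .$$

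At least $n$ inputs are absent from $S$. So $J$ avoids the sample with probability at least $\binom ns/\binom{2n}s\ge(2e)^{-s}$. Let $P$ be $Q'$ conditioned on this event. Then $L_S=0$ under $P$, and only layer $a$ contributes to $D_\tau(P\|Q')$. Hence $F'\le\tau_as\log(2e)\le2s\tau_a$.

*Lower bound on $F''$.* We have $L_S(v^i)=\kappa^2r_i^2-2\eta\kappa r_i\bar\xi\ge\kappa^2r_i^2$. Given $P\ll Q''$, let $j\ge1$ be the largest index with $P(W_{\le j}=0)\ge\frac34$. If $j<d$, the networks $v^i$ with $i\le j+1$ have $P$-mass above $\frac14$. Whether or not $j<d$,

$$\mathbb E_PL_S\ge\kappa^2r_{j+1}^2/4\ge r_{j+1}^2/8 .$$

For every integer $\beta\ge1$, the binary relative entropy satisfies $\mathrm{kl}(\frac34\|2^{-\beta})\ge\beta/8$. For $\beta=1$ its value exceeds $0.13$, and for $\beta\ge2$ it is at least $\frac34\beta\log2-0.57$. Since $Q''(W_{\le i}=0)=2^{-(b_i-b_1)}$, data processing gives

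$$D(P_{W_{\le i}}\|Q''_{W_{\le i}})\ge\tfrac18\big(b_{\min\{i,j\}}-b_1\big)\qquad\text{for all }i.$$

Thus $D_\tau(P\|Q'')\ge\frac18\sum_{2\le i\le j}\tau_ik_i$. It follows that $F''+\tau_1b_1\log2\ge\Phi_b(\tau)/8$.

By (5), the odds (12) are at least $e^{-2}/2$. A decoy is therefore drawn with probability at least $1/(1+2e^2)>1/16$. $\square$

**Proof of Theorem 3.** Write $\Phi=\Phi_b(\tau)\in(0,1]$, and let $\Gamma$ be the maximum in the statement.

By (9) and Lemma 1, $\mathbb E\,\mathcal E_S(W)+\sum_j\tau_j\delta_j\le4e^2\Phi$. The definition of $\Gamma$ gives $r_j^2\le\Gamma(1+n\tau_j/\Phi)$. Applying (7) to the sequence $I$,

$$\mathcal A(I)=\sum_jr_j^2u_j\le\Gamma\Big(1+\frac1\Phi\sum_j\tau_j\delta_j\Big)\le(1+4e^2)\Gamma .$$

Lemma 3 now gives the upper bound.

For the lower bound we apply Proposition 1 twice. With $a=1$, $s=n$ and $\gamma^2=\Phi/4$, we have $\epsilon=\kappa^2\Phi/8$. So (5) holds and $\mathcal R_b(\tau)\gtrsim\Phi$.

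For any $a$, take $\gamma=1$ and $s=\min\{n,\lceil\Phi/(16\tau_a)\rceil\}$. Then $2s\tau_a\le\Phi/8+2\tau_1$, so $\mathcal R_b(\tau)\gtrsim r_a^2\min\{1,\Phi/(n\tau_a)\}$. $\square$

**Proof of Theorem 4.** For a constant vector, $\Phi_b(t,\dots,t)=\mathcal B_{nt}(b)$. The upper bound follows from Theorem 1 and Lemma 1 with $t=(1+4\eta^2)/n$.

Since $\mathcal B_{1+\eta^2}\le2\mathcal B_{\max\{1,\eta^2\}}$, Theorem 2 gives the lower bound for $\eta\ge1$. For $\eta\le1$, use Proposition 1 with $a=1$, $\gamma=1$ and $s=\lceil n\mathcal B_1/16\rceil$, so that $\epsilon\gtrsim\mathcal B_1$.

- If $t\le1/n$, then $\mathcal B_{nt}\ge nt\mathcal B_1$, so $2st\le\mathcal B_{nt}/8+2t$.
- If $t\ge1/n$, then $\epsilon\le\mathcal B_1/32+1/(2n)\le\mathcal B_{nt}/8+2t$.

Hence (5) holds for every $t$ on the same instance. $\square$

**Proof of Corollary 1.** By Theorem 3, both terms in its formula are at most $L_0\mathcal A(b)$, where $L_0\geq1$ is a universal multiple of $L$. Take $CL=3L_0$.

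Fix $i$, and let $b_j=1+\lceil r_i^{-2}\rceil\mathbf 1\{j\ge i\}$. Then $\mathcal A(b)\le3/n$ and $\Phi_b(\tau)\ge\min\{r_i^2,\tau_i/r_i^2\}$. Since $r_i^2\ge d^{-2}>3L_0/n$, we get $\tau_i\le3L_0r_i^2/n$.

Now take $b=(1,\dots,1,b_d)$ with $\tau_d(b_d-1)\ge1$. Then $\Phi_b(\tau)\ge d^{-2}$ and $\mathcal A(b)\le1/n+d^{-2}\le2d^{-2}$. Therefore

$$r_i^2\min\{1,1/(nd^2\tau_i)\}\le2L_0/d^2 .$$

If $(dr_i)^2>2L_0$, this forces $\tau_i\ge r_i^2/(2L_0n)$. $\square$

## Appendix C. Proofs for Section 5

### C.1 Product priors

**Lemma 4.** *Let $Q$ be a product prior. In the setting of Lemma 3, with $\Sigma=\sum_i\sqrt{\delta_i}<\infty$,*

$$\mathbb E\,\mathcal E(W)\lesssim\mathbb E\,\mathcal E_S(W)+\frac{1+\ell^2\Sigma^2}{nd^2}.$$

*Proof.* Fix $\theta\in(0,2e]$ and put $\lambda=\theta/61<\frac13$. Let $p_i=\min\{1,\Sigma/(\lambda^2d^2\sqrt{\delta_i})\}$, with $p_i=1$ if $\delta_i=0$. Then

$$\sum_i(1/p_i-1)\le\lambda^2d^2,\qquad\sum_ip_i\delta_i\le\frac{\Sigma^2}{\lambda^2d^2}.$$

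*Thinning the network.* Independently of one another and of $(S,W)$, let $Z_i=1/p_i$ with probability $p_i$, and $Z_i=0$ otherwise. For fixed $w$ and $x$, define $\tilde h_0=x$ and $\tilde h_i=\tilde h_{i-1}+Z_i\tanh(w_i\tilde h_{i-1})$. The sums

$$V_j=\sum_{i\le j}(Z_i-1)\tanh(w_ih_{i-1})$$

form a martingale with $\mathbb E|V_d|^2\le e^2\lambda^2$, and

$$|\tilde h_j-h_j|\le|V_j|+\sum_{i\le j}\frac{Z_i}d|\tilde h_{i-1}-h_{i-1}| .$$

By Doob's and Chebyshev's inequalities, each of the events $\max_j|V_j|>3e\lambda$ and $\frac1d\sum_iZ_i>2$ has probability at most $\frac19$. Outside them, the discrete Grönwall inequality gives $|\tilde h_d-h_d|\le3e^3\lambda\le\theta$.

*Testing one threshold.* Take $R=\lceil14\ell\rceil$ independent thinnings. Let $\psi(w,x)$ indicate that more than half of them satisfy $|\tilde h_d-h_{\widehat w}(x)|>2\theta$. By Hoeffding's inequality, with $\zeta=e^{-R/7}\le(2nd)^{-2}$,

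$$\mathbf 1\{|g_w(x)|>3\theta\}-\zeta\le\mathbb E_Z\psi(w,x)\le\mathbf 1\{|g_w(x)|>\theta\}+\zeta .$$

Given the thinnings, $\psi$ depends only on the layers in the set $\mathcal J$ of positions kept at least once, and $\mathbb P(i\in\mathcal J)\le Rp_i$. Since $Q$ is a product, the chain rule and convexity give, for every $P$,

$$D(P_{W_{\mathcal J}}\|Q_{W_{\mathcal J}})=\sum_{i\in\mathcal J}D\big(P_{W_i|W_{\mathcal J\cap[1,i)}}\,\|\,Q_i\,|\,P\big)\le\sum_{i\in\mathcal J}\Delta_i(P).$$

Apply Lemma 2 to $W_{\mathcal J}$ and average over the thinnings. For a fresh input $X$,

$$\mathbb P(|g_W(X)|>3\theta)\le\frac2n\sum_t\mathbb P(|g_W(X_t)|>\theta)+3\zeta+\frac{2\cdot61^2R\,\Sigma^2}{n\theta^2d^2}.\tag{13}$$

*Summing over thresholds.* Let $\theta$ range over the $O(\ell)$ values $2^l/d\le2e$, $l=0,1,\dots$. For $0\le y\le2e$,

$$y^2\le9\min\{y^2,d^{-2}\}+36\sum_\theta\theta^2\mathbf 1\{y>3\theta\},\qquad\sum_\theta\theta^2\mathbf 1\{y>\theta\}\le\tfrac43y^2 .$$

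Take $y=|g_W(X)|$ and bound the expected sum by (13). For the remaining term, apply Lemma 2 to $\min\{d^2|g_w|^2,1\}$ and use $\sum_i\delta_i\le\Sigma^2$. $\square$

**Proof of Theorem 5.** (a) By Cauchy–Schwarz, $\Sigma^2\le(\sum_i1/\tau_i)(\sum_i\tau_i\delta_i)\le nd^2\sum_i\tau_i\delta_i$. Combine Lemma 4 with (9).

(b) The linear vector has $\sum_i1/\tau_i=nd^2$. Let $j$ be the last index with $k_j\le n$, or $0$ if there is none. By (7) and (8) applied to $\mathbf k$, we have $\sum_{i\le j}\tau_ik_i\le H_d\mathcal A(\mathbf k)$ and $r_{j+1}^2\le\mathcal A(\mathbf k)$. Lemma 1 gives $\mathcal F(\tau)\lesssim\ell\mathcal A(\mathbf k)$. Now use (a) and $\mathcal A(\mathbf k)\ge1/(nd^2)$.

(c) Use the teachers in the proof of Theorem 2, with $\mathbf k$ in place of $b$. Layer $i$ takes $2^{k_i}$ values; let $Q_i$ be uniform on them. The bound (11) does not depend on the prior given to the algorithm. $\square$

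### C.2 Teacher–student example

**Proof of Theorem 6.** *Arbitrary priors, first two rows.* By (7), $\mathcal A(b)\le(1+K/M^2)/n$, which gives the upper bound through Theorem 2. For the lower bound, use the construction in that theorem with profile $b'_i=b_i-1$. Its teachers vanish in the first $d-d'$ layers, and

$$\mathcal A(b')=\frac kn\sum_{l=1}^{d'}\frac{l^2}{d^2}\ge\frac K{3M^2n}.$$

*Arbitrary priors, single temperature.* Let $a_0=d+1-\lceil d'/2\rceil$. Then $r_{a_0}\ge1/(2M)$, $a_0-1\ge d/2$, and $b_{a_0}\ge1+K/2$. Separating $j<a_0$ from $j\ge a_0$ gives

$$\Phi_b(\tau)\ge\min\Big\{\frac1{4M^2},\ \tau_1+\frac{K\tau_{a_0}}2\Big\}.\tag{14}$$

Hence $K/(4n)\le\mathcal B_1(b)\le(1+K)/n$, and Theorem 4 applies. Its decoy instance has $\widehat w=0$, so it belongs to the class.

*Arbitrary priors, geometric vectors.* The vector $\tau_i=e^{\Lambda r_i}/(n\Lambda^2)$ is geometric. It dominates $\tau^\star$ because $e^y\ge y^2$ for $y\ge0$. Also,

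$$\Phi_b(\tau)\le\frac{e^\Lambda+Ke^{\Lambda/M}}{n\Lambda^2}\le\frac{(1+e)K}{n\Lambda^2}.$$

Theorem 1 and Lemma 1 give the upper bound.

For the lower bound, use Proposition 1 with

$$a=a_0-\lfloor d/(2\log K)\rfloor,\qquad s=\lceil K/96\rceil,\qquad\gamma=\tfrac14 .$$

Then $a\ge1$ and $r_a\ge1/(2\Lambda)$, so $\epsilon\gtrsim K/(\Lambda^2n)$. Put $\vartheta=(a_0-a)/(a_0-1)\le1/\log K$. Every geometric vector satisfies

$$K\tau_a=K^\vartheta\,\tau_1^\vartheta(K\tau_{a_0})^{1-\vartheta}\le e(\tau_1+K\tau_{a_0}).$$

By (14), either $\Phi_b(\tau)\ge K\tau_a/6$ or $\Phi_b(\tau)\ge1/(4M^2)$. In the first case $2s\tau_a\le\Phi_b(\tau)/8+2\tau_1$. In the second, $\epsilon\le K/(32n)\le\Phi_b(\tau)/8$. So (5) holds for all geometric vectors on this instance.

*I.i.d. priors, upper bounds.* Apply Theorem 5(b) with $\mathbf k=(\frac1d,\dots,\frac1d,k,\dots,k)$, where $k$ occurs $d'$ times. Then

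$$\mathcal A(\mathbf k)\le\frac1{nd}+\frac k{M^2n}\le\frac{2k}{M^2n}.$$

For a single temperature, apply Theorem 5(a) and Lemma 1 with $\tau_i=1/(nd)$. Here $\Phi_b(\tau)\le(1+K)/(nd)\le2k/(Mn)$.

*I.i.d. priors, minimax lower bound.* Let $k'=\lfloor k-\log_2(2d)\rfloor\ge k/2$. Use the teachers of Theorem 5(c) for $(0,\dots,0,k',\dots,k')$. Their last $d'$ layers all equal one of $2^{k'}$ matrices. Let $Q_1$ mix the point mass at $0$, with weight $1-\frac1{2d}$, and the uniform law on these matrices. The resulting instances belong to the class, and (11) gives risk $\gtrsim k'/(M^2n)$.

*I.i.d. priors, single-temperature lower bound.* Let $s=\lfloor k/(12M)\rfloor$, so $1\le s\le n/2$. Give each of $e_1,\dots,e_{4s}$ probability $1/(4n)$, and give $e_0$ the remaining probability, which is at least $\frac12$.

The last $d'$ layers of the teacher equal $\mathsf W(\mathbf 1_{\{0\}})$. The law $Q_1$ gives this matrix mass $2^{-k}$ and gives $0$ mass $1-\frac1{2d}$. The remaining mass, at least $\frac1{4d}$, is uniform on the decoy matrices

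$$\mathsf W\big(M^{-1}\mathbf 1_{\{0\}}+\mathbf 1_J\big),\qquad J\subset\{1,\dots,4s\},\quad|J|=s .$$

By Markov's inequality, with probability at least $\frac12$ at most $2s$ examples have an input other than $e_0$. On this event, a uniform $J$ avoids the sample with probability at least $\binom{2s}s/\binom{4s}s\ge8^{-s}$.

By (10), a network all of whose layers are such decoys fits the sample exactly. At every temperature $t$, the normalizing constant $\mathbb E_Qe^{-L_S/t}$ is therefore at least $(4d\cdot8^s)^{-d}$.

The event that at least $d'/2$ layers equal the teacher's matrix has prior mass at most $2^d2^{-kd'/2}$. Its posterior mass is thus at most

$$\big(8d\cdot8^s\cdot2^{-k/(2M)}\big)^d\le\tfrac12 ,$$

by the assumption on $k$. Consider a network outside this event, and let $U$ be its number of decoy layers.

- If $U\le d/4$, its error at $e_0$ is at least $\kappa/(4M)$. Hence $\mathcal E\ge\kappa^2/(32M^2)$.
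- If $U>d/4$, its errors at $e_1,\dots,e_{4s}$ sum to at least $\kappa s/4$. Cauchy–Schwarz gives $\mathcal E\ge\kappa^2s/(256n)$.

Since $n\ge Mk$, both bounds are $\gtrsim k/(Mn)$. The event on $S$ does not depend on $t$, which completes the proof. $\square$
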